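# What a Few Anomalies Buy: Sharp Memory and Statistical-Query Thresholds in Gaussian Anomaly Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anomaly detectors are trained on many normal examples and few anomalies, often with some types of anomaly missing. We study what can be learned from such data in a noiseless Gaussian teacher-student model of dimension $N$, with an anomaly rate $\rho_0$ satisfying $\log\log N\ll\log(1/\rho_0)\ll N$. Suppose there are $N\rho_0^{-\gamma}$ normal examples and $aN/(2\log(1/\rho_0))$ anomalies. For $\gamma>1$, the normal examples alone determine any rule of known shape and near-linear VC dimension. Yet for $\gamma<1+1/(1+2a)$, and for every rule that depends on few hidden directions, two classes of learners have vanishing $F_1$ score: statistical-query learners with a limited query budget, and learners making few fixed-order passes with near-linear memory. For a perceptron teacher with known bias, a one-pass algorithm succeeds above this curve. We then take a teacher with finitely many, equally rare, linear failure modes. Under a genericity condition, we determine exactly which modes these learners can detect. The answer is a cascade: each mode found lowers the threshold of correlated modes, including modes with no labeled example.

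## 1 INTRODUCTION

Pezzicoli, Ros, Landes and Baity-Jesi [1] isolated *Anomaly Detection imbalance* (ADI), in which one population is split into two unequal classes by a hidden rule. They asked how the composition of the training set affects learning. Their replica analysis treats a perceptron at thermal equilibrium, with fixed intrinsic imbalance $\rho_0$ and fixed data abundance $\alpha$. It finds a smooth dependence on the train imbalance $\rho_{\rm train}$.

An equilibrium analysis leaves open how many anomalies an algorithm needs. This matters because anomalies are the scarce resource. In practice a handful of them can greatly improve a detector trained on normal data [2, 3], and the detector must also catch types of anomaly that nobody has labeled.

We answer this question for rare anomalies. In ADI the anomalous region is a hole in the normal class, and about $N/\rho_0$ normal examples determine it. We show that two broad classes of algorithms need about $N/\rho_0^2$ normal examples to find it. Labeled anomalies close this gap at a rate that we compute exactly.

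**Contributions.** Our results assume Gaussian inputs and the regime (1) below. The computational lower bounds concern the streaming and statistical-query learners of Sec. 2.2, which we call *limited*.

1. We prove a **computational barrier for every anomaly rule** that depends on few hidden directions. With $N\rho_0^{-\gamma}$ normal examples and $aN/(2\log(1/\rho_0))$ anomalies, limited learners fail whenever $\gamma<1+1/(1+2a)$.
2. For the perceptron of [1] with known bias, **this curve is exact**. The best $F_1$ score of limited learners jumps from 0 to 1 at an explicit value of $\rho_{\rm train}$.
3. For a generic teacher with several equally rare linear failure modes, we determine **which types of anomaly can be detected, seen or unseen**, and the resulting $F_1$ score. A one-pass algorithm attains it without knowing how the modes are correlated.

**Related work.** Exact analyses of imbalance mostly concern a given estimator on a mixture of two populations [4, 5]. The closest computational result is by Diakonikolas et al. [6]. For one halfspace of mass $p$ with randomly flipped labels, they found a gap between $1/p$ and $1/p^2$, with a statistical-query lower bound of roughly $\sqrt N/p^2$. Garg et al. [7] obtain a similar quadratic dependence for memory-bounded detection of planted outliers. Learning from truncated Gaussians is studied in [8, 9], and [10] proves hardness for specially built truncation sets. The mean of the rare class is analyzed as an estimator in [11]. Our lower bounds need no label noise, hold for every shape of rule, are linear in $N$, and give the full trade-off between the two classes.

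The statistical-query proof uses the correlation method of [12, 13]. The memory proof uses the progress-function method of Raz [14]. Multi-pass bounds for parities appear in [15, 16], and [17] carries Raz's framework to statistical problems through moments of likelihood ratios. We give self-contained proofs and claim no novelty for these methods. Our algorithm is a form of hard-negative mining [18]. Its cascade resembles staircase learning of multi-index models [19], but here the order is set by exponents of rare events.

## 2 FRAMEWORK

### 2.1 Model

**Problem setting.** Inputs $S\in\mathbb R^N$ follow $\mu=\mathcal N(0,I_N)$. The teacher consists of a measurable *shape* $\mathcal A\subset\mathbb R^k$ and a uniformly random $N\times k$ matrix $W$ with orthonormal columns. The anomalous region and the intrinsic imbalance are
$$A=A_W=\{S:W^\top S\in\mathcal A\},\qquad \rho_0=\mu(A).$$
The perceptron of [1] has $k=1$ and $\mathcal A=(\kappa,\infty)$, where $\kappa=-b_0$ is minus the teacher bias.

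A learner outputs a set $D\subset\mathbb R^N$ of inputs to flag. We use the $F_1$ score at the deployment imbalance $\rho_{\rm test}=\rho_0$:
$$F_1=\frac{2\mu(D\cap A)}{\mu(D)+\rho_0}.$$

**Modeling class imbalance.** We let $N\to\infty$, with $L=\log(1/\rho_0)$ satisfying
$$\log\log N\ll L\ll N. \tag{1}$$
For example, $\rho_0=N^{-c}$ is allowed for every $c>0$. The shape may depend on $N$. The training set has $P_-$ independent samples from $\mu_-=\mu(\cdot\mid A^c)$ and $P_+$ from $\mu(\cdot\mid A)$, with
$$P_-=N\rho_0^{-\gamma+o(1)},\qquad 2LP_+/N\to a. \tag{2}$$
Limits of random quantities are in probability, over the teacher, the data and the learner's randomness.

**Failure modes.** Our main example is a system that fails when any one of $K$ loads exceeds its limit. Fix $K$ and a positive definite $K\times K$ matrix $G$ with unit diagonal. Take $k=K$ and $w_j=WG^{1/2}e_j$, so that $w_i\cdot w_j=G_{ij}$. Set
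$$A=A_1\cup\dots\cup A_K,\qquad A_j=\{S:w_j\cdot S>\kappa\}.$$
Here the labeled anomalies need not be representative. There are $m_s$ samples from $\mu(\cdot\mid A_s)$, each tagged with its type $s$, and $2Lm_s/N\to a_s\in[0,\infty]$. We call type $s$ *seen* if $a_s>0$.

### 2.2 Types of Learner

Every learner has unrestricted access to the anomalies and to a random seed. In the lower bounds it also knows every parameter except $W$. Only its access to the normal examples is restricted.

**Streaming learners** read the normal examples $T$ times in the same order and keep $B\ge1$ bits between examples. Each update is an arbitrary function of the state, the current example, its position and the pass number. The output is a function of the final state. This covers finite-precision gradient training in a fixed data order, with any architecture, loss, class weights or oversampling of the anomalies.

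**Statistical-query (SQ) learners** make $M$ adaptive queries $f:\mathbb R^N\to[0,1]$ to the oracle $\mathrm{VSTAT}(P_-)$ of [12]. With $x=\mathbb E_{\mu_-}f$, the oracle may return any value within $\max\{1/P_-,\sqrt{x(1-x)/P_-}\}$ of $x$. Upper bounds hold for all valid answers, and lower bounds for some valid answers.

A learner is **$\sigma$-limited** if, for large $N$, either

- it is a streaming learner with $TB\le N\rho_0^{-\sigma}$, or
- it is an SQ learner with $\log M\le\rho_0^{-\sigma}$ and $\log M=o(N)$.

It is **limited** if it is $\sigma$-limited for every $\sigma>0$. By (1), this includes every SQ learner with $(N/\rho_0)^{O(1)}$ queries.

## 3 THEORETICAL ANALYSIS

### 3.1 Approach

We describe the mechanism here. Complete proofs are in the appendices.

Suppose the learner knows a fraction $q$ of the squared norm of a teacher direction. The anomalies in (2) provide $q=a/(1+a)$. Two typical teachers compatible with this knowledge have overlap $q$. By hypercontractivity, their anomalous regions intersect in mass at most about $\rho_0^{2/(1+q)}$, whatever the shape. We show that this collision probability bounds the progress that a limited learner makes per normal example. Finding the teacher requires progress of order $N$, which gives the threshold $\gamma=2/(1+q)$.

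Halfspaces attain the hypercontractive exponent. An algorithm exploits this by giving large weight to the normal examples that look most anomalous, and measuring the direction in which they are depleted.

### 3.2 Theoretical Results

**A barrier for every rule.**

**Theorem 1.** *Assume (1) and (2) with $a<\infty$. Let $\mathcal A$ be any shape with $k=o(N)$ and $k=\rho_0^{-o(1)}$, and set*
$$\gamma_c=1+\frac1{1+2a}.$$

*(a) If $\gamma<1$, every learner has $F_1\to0$.*

*(b) If $\gamma>1$ and the family $\{A_W\}$ has VC dimension at most $N\rho_0^{-o(1)}$, an exhaustive search that knows $\mathcal A$ and uses only the normal examples has $F_1\to1$.*

*(c) If $1\le\gamma<\gamma_c$ and $0<\sigma<\gamma_c-\gamma$, every $\sigma$-limited learner has $F_1\to0$.*

The condition in (b) holds for any fixed Boolean function of $\rho_0^{-o(1)}$ halfspaces. Every such teacher therefore has a hard phase. Without anomalies, the hard phase contains the whole range $1<\gamma<2$.

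**Seen and unseen failure modes.** Let $J$ be a set of modes, thought of as already found. Let $I$ be the union of $J$ and the seen types. Let $\Delta_J$ be the diagonal matrix on $I$ with entry $0$ for $s\in J$ and entry $1/a_s$ otherwise. Define
$$Q(J)=G_{\cdot I}\,(G_{II}+\Delta_J)^{-1}G_{I\cdot},\qquad q_l(J)=Q(J)_{ll}, \tag{3}$$
with $Q=0$ if $I$ is empty. For $y\sim\mathcal N(0,G)$, the number $q_l(J)$ is the variance of $y_l$ explained by observing $y_J$ exactly and each seen $y_s$ with noise variance $1/a_s$. Hence $q_l(J)$ is nondecreasing in $J$.

Call $J$ *closed* if
$$\gamma<\frac2{1+q_l(J)}\quad\text{for every } l\notin J.$$
By monotonicity, intersections of closed sets are closed, so there is a smallest closed set $J^*$. It is reached from the empty set by repeatedly adding a mode that violates the inequality.

We say that the modes are *separated* if for all $j\ne l$ some seen type $s$ has $G_{sj}\ne G_{sl}$. This holds if at most one type is unseen. It also holds for almost every $G$ once a single type is seen.

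**Theorem 2.** *Consider the failure-mode teacher under (1), with $P_-=N\rho_0^{-\gamma+o(1)}$. Let $\gamma>1$ differ from the finitely many numbers $2/(1+q_l(J))$, and set*
$$F^*=\frac{2|J^*|}{|J^*|+K}.$$

*(a) There is $\sigma>0$ such that every $\sigma$-limited learner has $F_1\le F^*+o(1)$. If it flags a fraction $O(\rho_0)$ of the inputs, its recall on each mode outside $J^*$ tends to zero.*

*(b) If the modes are separated, the algorithm of App. E has $F_1\ge F^*-o(1)$ and finds every $w_j$, $j\in J^*$, to within $O(1/\kappa)$. It knows only $\kappa$ and $K$, and uses $N(P_-+\sum_s m_s)L^{O(K)}$ arithmetic operations. It can be run as a limited one-pass learner or as a limited SQ learner.*

By Theorem 1(b), exhaustive search has $F_1\to1$ throughout this range.

**An avalanche.** Take $G_{ij}=c^{|i-j|}$ with $0<c<1$. Without labeled anomalies, limited learners have $F_1\to0$ for all $\gamma<2$. Now label many anomalies of type 1 and none of the others, so that $a_1=\infty$. We have $q_{j+1}(\{1,\dots,j\})=c^2$, and therefore
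$$F^*=\begin{cases}2/(K+1),&1<\gamma<2/(1+c^2),\\ 1,&\gamma>2/(1+c^2).\end{cases}$$
All unseen types are found at a single threshold, even those almost orthogonal to the labeled one. Labels of one type reduce the normal data needed for the other types by a power of $1/\rho_0$.

**The perceptron and the critical train imbalance.** Let $R$ be the overlap between the teacher and a unit vector returned by the learner.

**Corollary 3.** *For the perceptron with known bias, under (1) and (2) with $a<\infty$, the best attainable limits of $(F_1,R^2)$ are:*

| Normal data | All learners | Limited learners |
|---|---|---|
| $\gamma<1$ | $(0,\ a/(1+a))$ | $(0,\ a/(1+a))$ |
| $1<\gamma<\gamma_c$ | $(1,\ 1)$ | $(0,\ a/(1+a))$ |
| $\gamma>\gamma_c$ | $(1,\ 1)$ | $(1,\ 1)$ |

*In particular, take $\alpha N$ examples in total, with $\alpha=\rho_0^{-\gamma}$ and $1<\gamma<2$, and let the fraction of anomalies be*
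$$\rho_{\rm train}=x\cdot\frac{2-\gamma}{4(\gamma-1)}\cdot\frac1{\alpha\log(1/\rho_0)}.$$
*The best $F_1$ score of limited learners tends to 0 for fixed $x<1$ and to 1 for fixed $x>1$.*

## 4 DISCUSSION

The analysis in [1] argues that anomalies are more informative because they lie close to the boundary. Our results identify a second role for them. When $\gamma>1$, the normal examples already contain enough information, and the anomalies make it accessible to limited learners. The transition does not contradict the smooth curves of [1], which hold at fixed $\alpha$ and $\rho_0$.

Balanced accuracy does not register this transition. For the perceptron with $a>0$, project on the direction of the anomalies' mean and threshold at $\frac\kappa2\sqrt{a/(1+a)}$. Recall and specificity both tend to one in all three phases, although almost every alarm is false.

The lower bounds are unconditional for the two classes of Sec. 2.2. They do not cover all polynomial-time algorithms, and the streaming bound does not allow reshuffling between passes. The matching algorithm assumes a known Gaussian population, a common known threshold and separated modes. For a general shape, Theorem 1(c) is only a lower bound on the computational threshold.

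## 5 CONCLUSION

In Gaussian ADI with rare anomalies, a shortage of labeled anomalies stops limited learners even when the normal data determine the rule. For separated linear failure modes, the condition $\gamma>2/(1+q)$, applied repeatedly, says exactly which anomalies these learners can detect.

## References

[1] F. S. Pezzicoli, V. Ros, F. P. Landes, M. Baity-Jesi. Class imbalance in anomaly detection: learning from an exactly solvable model. AISTATS 2025.

[2] L. Ruff et al. Deep semi-supervised anomaly detection. ICLR 2020.

[3] S. Han et al. ADBench: anomaly detection benchmark. NeurIPS 2022.

[4] E. Loffredo, M. Pastore, S. Cocco, R. Monasson. Restoring balance: principled under/oversampling of data for optimal classification. ICML 2024.

[5] J. Lyu, K. Zhou, Y. Zhong. A statistical theory of overfitting for imbalanced classification. arXiv:2502.11323.

[6] I. Diakonikolas, J. Diakonikolas, D. Kane, P. Wang, N. Zarifis. Near-optimal bounds for learning Gaussian halfspaces with random classification noise. arXiv:2307.08438.

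[7] S. Garg, J. Hastings, C. Pabbaraju, V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

[8] V. Kontonis, C. Tzamos, M. Zampetakis. Efficient truncated statistics with unknown truncation. FOCS 2019.

[9] H. Liu, D. N. Sridharan, D. Steurer, M. Wiedmer. Fast algorithms for learning a Gaussian under halfspace truncation with optimal sample complexity. arXiv:2606.27298.

[10] I. Diakonikolas, D. Kane, T. Pittas, N. Zarifis. Statistical query lower bounds for learning truncated Gaussians. arXiv:2403.02300.

[11] A. Mazumdar, P. Mukherjee, H. Vardhan. Rare-tail statistics for learning biased Gaussian halfspaces with label noise. arXiv:2611.24181.

[12] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. J. ACM, 2017.

[13] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.

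[14] R. Raz. A time-space lower bound for a large class of learning problems. FOCS 2017.

[15] X. Lyu, A. Tal, H. Wu, J. Yang. Tight time-space lower bounds for constant-pass learning. FOCS 2023.

[16] Parity learning beyond constant passes. arXiv:2612.46031.

[17] Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.

[18] K.-K. Sung, T. Poggio. Example-based learning for view-based human face detection. IEEE TPAMI, 1998.

[19] E. Troiani et al. Fundamental computational limits of weak learnability in high-dimensional multi-index models. AISTATS 2025.

[20] E. Nelson. The free Markoff field. J. Funct. Anal., 1973.

[21] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, 2001.

[22] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. J. ACM, 1989.

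[23] V. Feldman. Dealing with range anxiety in mean estimation via statistical queries. ALT 2017.

# Appendix

## A GAUSSIAN FACTS

Throughout, $n=P_-$, $N$ is large, and $\|\cdot\|$ is the operator norm. We write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail.

**(G1)** [20] Let $Y,Y'$ be jointly Gaussian standard vectors whose cross-covariance has norm at most $r\le1$. Then
$$\mathbb P(Y\in\mathcal B,\,Y'\in\mathcal B')\le\big(\mathbb P(Y\in\mathcal B)\,\mathbb P(Y'\in\mathcal B')\big)^{1/(1+r)}.$$

**(G2)** [21] An $m\times d$ standard Gaussian matrix has norm at most $\sqrt d+\sqrt m+t$. If $m\le d$, its least singular value is at least $\sqrt d-\sqrt m-t$. Each bound fails with probability at most $e^{-t^2/2}$.

**(G3)** If $\mathbb Ee^{tX}\le e^{vt^2/2}$ for all $t$, then Markov's and Jensen's inequalities give
$$\mathbb P(X>s)\le e^{-s^2/2v}\quad(s\ge0),\qquad \mathbb E[X\mid\mathcal E]\le\sqrt{2v\log(1/\mathbb P(\mathcal E))}.$$
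This applies with $v=1$ to a standard Gaussian, and with $v=1/d$ to a coordinate of a uniform unit vector in $\mathbb R^d$.

**(G4)** For a unit vector $u$, let $A(u)=\{u\cdot S>\kappa\}$, and let $p=\bar\Phi(\kappa)$. Then
$$\mu(A(u)\setminus A(w))\le\frac{\angle(u,w)}{2\pi}e^{-\kappa^2/2},\qquad \mu(A(u)\cap A(w))\le p\,e^{-\kappa^2|u-w|^2/8}.$$
The first bound is standard; see [6]. For the second, the intersection lies in $\{(u+w)\cdot S>2\kappa\}$, and $\bar\Phi(x)e^{x^2/2}$ is decreasing. For the failure-mode teacher it follows that $\rho_0=(K-o(1))p$ and $\kappa^2\sim2L$.

## B WHAT THE ANOMALIES REVEAL

We prove all the lower bounds together.

- For Theorem 1, put $K=1$, $A_0=\emptyset$, $H=A$ and $q=a/(1+a)$.
- For Theorem 2, we may assume that some mode lies outside $J^*$. Put $A_0=\bigcup_{j\in J^*}A_j$, $H=\bigcup_{l\notin J^*}A_l$ and $q=\max_{l\notin J^*}q_l(J^*)$.

In both cases write $\gamma_c=2/(1+q)$. In the second case $1<\gamma<\gamma_c$, so $q<1$. Also $a_s<\infty$ for $s\notin J^*$, because $a_s=\infty$ forces $q_s(J^*)=1$.

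In the second case we give the learner the vectors $w_j$, $j\in J^*$. It can then generate anomalies of these types from its seed, so we discard them. Let $X_1,\dots,X_m$ be the remaining anomalies, and note that $m=o(N)$. Let $\mathcal V$ be the span of the $X_i$ and the revealed vectors, and let $\Pi$ project onto $\mathcal V$. We also reveal $\Pi W$.

**Lemma 4.** *Given the revealed information, $W$ has the law of $\Pi W+\Xi C$, where $C=(I-W^\top\Pi W)^{1/2}$ and $\Xi$ is a uniform orthonormal $k$-frame in $\mathcal V^\perp$. Moreover, $\|\Pi W\|^2\le q+o(1)$ in Theorem 1, and $|\Pi w_l|^2\le q+o(1)$ for $l\notin J^*$ in Theorem 2.*

*Proof.* Condition on the $X_i$ and the revealed $w_j$. The law of $W$ is its prior given these $w_j$, reweighted by a function of the vectors $W^\top X_i$. Both factors are invariant under orthogonal maps that fix $\mathcal V$ pointwise. These maps preserve $\Pi W$, which proves the first claim.

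The components of the $X_i$ orthogonal to $W$ are independent standard Gaussians in dimension $N-k$. Write a unit vector of $\mathcal V$ as $u=\sum_ic_iX_i+\sum_{j\in J^*}\beta_jw_j$, where the second sum is absent in Theorem 1. By (G2), uniformly in $u$,
$$1\ge|W^\top u|^2+(1-o(1))N|c|^2. \tag{4}$$

In Theorem 1, the matrix $Y$ with rows $W^\top X_i$ has density at most $\rho_0^{-m}$ with respect to a standard Gaussian matrix. Apply (G2) with $t^2=2(m+1)L$. This gives $\|Y\|^2\le(a+o(1))N$ with probability at least $1-\rho_0$. Thus $|W^\top u|^2\le(a+o(1))N|c|^2$, and (4) yields $|W^\top u|^2\le q+o(1)$.

In Theorem 2, an anomaly of type $s$ satisfies $WW^\top X_i=\kappa w_s+\eta_i$ with $\mathbb E|\eta_i|^2=O(1)$. Since $\sum_i|\eta_i|^2=o(N)$ and $|c|^2=O(1/N)$, we have $\sum_ic_i\eta_i=o(1)$. For $s\notin J^*$ put $\beta_s=\kappa\sum_{i\text{ of type }s}c_i$. By Cauchy–Schwarz,
$$\beta_s^2\le(a_s+o(1))\,N\sum_{i\text{ of type }s}c_i^2 .$$
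So $\beta_s=o(1)$ for $s\notin I$, where $I$ is the set in (3) for $J=J^*$. All the $\beta_s$ are bounded, since $G$ is positive definite. Now (4) gives
$$\beta_I^\top(G_{II}+\Delta_{J^*})\beta_I\le1+o(1).$$
Finally $u\cdot w_l=G_{lI}\beta_I+o(1)$, which is at most $\sqrt{q_l(J^*)}+o(1)$ by Cauchy–Schwarz. ∎

**Parameters.** If $\gamma<1$, fix $\delta>0$ with $q+2\delta<1$. If $1\le\gamma<\gamma_c$, fix $0<\sigma<\sigma'<\gamma_c-\gamma$, and take $\delta>0$ so small that
$$\frac2{(1+\delta)(1+q+2\delta)}>\gamma+\sigma'.$$
This also gives $q+2\delta<1$. Set
$$\omega=K^2\rho_0^{2/(1+q+2\delta)},\qquad \theta=e^{\delta^2N/128}.$$
Then $\rho_0^2\le\omega=o(\rho_0)$. The quantities $n$, $1/\rho_0$, $81^k$, and the budgets $T$ and $M$ of a $\sigma$-limited learner, are all $\theta^{o(1)}$. When $\gamma\ge1$ we also set $d=\lceil\rho_0^{-\sigma'}\rceil$, so that
$$d\le1/\rho_0,\qquad n\,d\,\omega^{1/(1+\delta)}=o(N). \tag{5}$$

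From now on we condition on the seed and the revealed information. We work on the event, of probability $1-o(1)$, that the squared norms in Lemma 4 are at most $q+\delta$. All later bounds are uniform on this event. The set $A_0$ is known, while $H=H_\Xi$ depends on $\Xi$. Let $\pi$ be the law of $\Xi$.

**Collisions.** For two frames put $\Gamma=\Xi^\top\Xi'$. The corresponding teachers satisfy $W^\top W'=W^\top\Pi W+C\Gamma C$. Apply (G1) to the two copies of $A$ in Theorem 1, or to each pair of hidden modes in Theorem 2. This gives
$$\|\Gamma\|\le\delta\ \Longrightarrow\ \mu(H_\Xi\cap H_{\Xi'})\le\omega. \tag{6}$$
The unit sphere of $\mathbb R^k$ has a $1/4$-net of size at most $9^k$, and $\|\Gamma\|\le2\max u^\top\Gamma v$ over pairs of net points. Since $\dim\mathcal V^\perp\ge N/2$, (G3) gives, for fixed $\Xi'$,
$$\pi(\|\Gamma\|>s)\le81^ke^{-Ns^2/16}. \tag{7}$$
Let $f\le\theta^6$ be a probability density with respect to $\pi$, and put $h_f(S)=\int\mathbf 1_{H_\Xi}(S)f(\Xi)\,d\pi$. By (6) and (7),
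$$\mathbb E_\mu h_f^2\le\omega+81^k\theta^{-2}\le2\omega. \tag{8}$$

**Blind learners.** Call a learner *blind* if $\mathbb P(\Xi\in\mathcal E_{\rm output})\to0$ whenever each possible output $o$ is assigned a set $\mathcal E_o$ with $\pi(\mathcal E_o)\le\theta^{-2}$.

**Lemma 5.** *With probability tending to one, a blind learner satisfies*
$$\mu(D\cap H)\le\sqrt{2\omega\,\mu(D)},\qquad F_1\le\frac{2\mu(A_0)}{\mu(A_0)+\rho_0}+\sqrt{2\omega/\rho_0}.$$

*Proof.* For fixed $D$, let $\mathcal E_D$ be the set of $\Xi$ that violate the first bound. Suppose $\pi(\mathcal E_D)>\theta^{-2}$. Then $f=\mathbf 1_{\mathcal E_D}/\pi(\mathcal E_D)$ satisfies $\int_Dh_f\,d\mu>\sqrt{2\omega\mu(D)}$, which contradicts (8) and Cauchy–Schwarz. So blindness gives the first bound. The second follows from $\mu(D\cap A_0)\le\min\{\mu(D),\mu(A_0)\}$ and $\mu(D)+\rho_0\ge2\sqrt{\mu(D)\rho_0}$. ∎

We have $\omega=o(\rho_0)$, and $\mu(A_0)/\rho_0\to|J^*|/K$ in Theorem 2. Thus Theorems 1(a), 1(c) and 2(a) follow once the relevant learners are shown to be blind.

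**Proof of Theorem 1(a).** If $\gamma<1$, the normal sample has density at most $(1-\rho_0)^{-n}=e^{o(N)}\le\theta$ with respect to $\mu^{\otimes n}$. Under $\mu^{\otimes n}$ the output is independent of $\Xi$. Hence $\mathbb P(\Xi\in\mathcal E_{\rm output})\le\theta^{-1}$, and every learner is blind. ∎

## C STREAMING LEARNERS

**Lemma 6.** *If $1\le\gamma<\gamma_c$, every $\sigma$-limited streaming learner is blind.*

*Proof.* Let $\nu=\mu(\cdot\mid A_0^c)$. The number $\rho'=\nu(H_\Xi)\le\rho_0$ does not depend on $\Xi$, and
$$r_\Xi:=\frac{d\mu_-}{d\nu}=\frac{1-\mathbf 1_{H_\Xi}}{1-\rho'}\le2 .$$
Write $\mathbb P_\Xi$ and $\mathbb P_\nu$ for the laws under which the samples $S_1,\dots,S_n$ come from $\mu_-$ and from $\nu$.

**One sample.** We use $(1-h)^d\le1-dh+d^2h^2/2$ for $h\in[0,1]$, together with $1-d\rho'\le(1-\rho')^d$ and $(1-\rho')^{-d}\le3$. For every density $f\le\theta^6$, these bounds and (8) give
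$$\mathbb E_\nu\Big(\int r_\Xi(S)f(\Xi)\,d\pi\Big)^d=\frac{\mathbb E_\nu(1-h_f)^d}{(1-\rho')^d}\le1+4d^2\omega. \tag{9}$$

**Stopped walks.** Let $\Omega=\{0,1\}^B$. For $t\le T$, $0\le i\le n$ and $u\in\Omega^t$, the *walk* $(t,i,u)$ runs passes $1,\dots,t$ side by side. It starts at position $i$ in the states $u$ and reads $S_{i+1},\dots,S_n$. Let $U_j\in\Omega^t$ be its state at position $j$. Recursively in $j$, define
$$\Lambda_j(v,\Xi)=\frac{\mathbb P_\Xi(U_j=v,\ \text{not stopped before }j)}{\mathbb P_\nu(U_j=v)},$$
with $0/0=0$. The walk is *stopped* at the first $j$ with $\Lambda_j(U_j,\Xi)>\theta$. Stopping is a device of the analysis and does not affect the learner.

Put $\tilde\Lambda_j=\Lambda_j\mathbf 1\{\Lambda_j\le\theta\}$. Then $\Lambda_i(u,\cdot)=1$, and independence of the samples gives
$$\Lambda_{j+1}(U_{j+1},\Xi)=\mathbb E_\nu\big[\tilde\Lambda_j(U_j,\Xi)\,r_\Xi(S_{j+1})\,\big|\,U_{j+1}\big]. \tag{10}$$
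In particular $\Lambda_j\le2\theta$.

Fix $j$ and $v$, and let $\mathcal E=\{\Xi:\Lambda_j(v,\Xi)>\theta\}$. We claim that
$$\pi(\mathcal E)\ge\theta^{-4}\ \Longrightarrow\ \mathbb P_\nu(U_j=v)\le\theta^{-d/2}. \tag{11}$$
Let $\langle\cdot\rangle$ denote the average over $\pi(\cdot\mid\mathcal E)$, and put $Z_s=\mathbb E_\nu\langle\Lambda_s(U_s,\cdot)\rangle^d$. By (10) and Jensen's inequality,
$$Z_{s+1}\le\mathbb E_\nu\big\langle\tilde\Lambda_s(U_s,\cdot)\,r_\cdot(S_{s+1})\big\rangle^d .$$
Condition on $U_s$ and let $z=\langle\tilde\Lambda_s(U_s,\cdot)\rangle$.

- If $z<1/2$, the bracket is at most 1, because $r_\Xi\le2$.
- If $z\ge1/2$, the density $\tilde\Lambda_s\mathbf 1_{\mathcal E}/(z\pi(\mathcal E))$ is at most $2\theta^5\le\theta^6$. By (9), the conditional expectation is at most $z^d(1+4d^2\omega)$.

So $Z_{s+1}\le(1+4d^2\omega)Z_s+1$. With $Z_i=1$ and (5), this gives $Z_j\le(n+1)e^{4nd^2\omega}\le\theta^{d/2}$. Since $Z_j\ge\theta^d\,\mathbb P_\nu(U_j=v)$, claim (11) follows.

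**The actual run.** Let $V_i^t\in\Omega^t$ list the learner's actual states at position $i$ in passes $1,\dots,t$. Suppose that some walk $(t,i,V_i^t)$ is stopped. Take the lexicographically first such $(t,i)$, and let $j>i$ be its stopping position.

Fix $t,i,j$ and a possible value $\Sigma=(u,v,v')$ of $(V_0^t,V_i^t,V_j^t)$. The first coordinate of $u$ is the initial state. The run takes the value $\Sigma$ exactly when the following three events occur.

1. The walk $(t,0,u)$ is at $v$ at position $i$.
2. The walk $(t,i,v)$ is at $v'$ at position $j$.
3. The walk $(t-1,j,(v'_1,\dots,v'_{t-1}))$ is at $(u_2,\dots,u_t)$ at position $n$.

This follows by induction over the passes, since each pass starts where the previous one ends. The first event is trivial when $i=0$, and the third is absent when $t=1$. The three events depend on disjoint blocks of samples, so the product of their $\nu$-probabilities is $\mathbb P_\nu(\Sigma)$.

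By minimality of $(t,i)$, the first and third walks are not stopped on their blocks. The second is stopped at $j$, which requires $\Xi$ to lie in the corresponding set $\mathcal E_\Sigma$ of (11). The $\mathbb P_\Xi$-probability of all this is at most
$$\theta\cdot2\theta\cdot\theta\cdot\mathbb P_\nu(\Sigma)\,\mathbf 1\{\Xi\in\mathcal E_\Sigma\}.$$
By (11), either $\pi(\mathcal E_\Sigma)<\theta^{-4}$ or $\mathbb P_\nu(\Sigma)\le\theta^{-d/2}$. The numbers $\mathbb P_\nu(\Sigma)$ sum to one, and there are at most $2^{3TB}\le\theta^{d/4}$ values of $\Sigma$. Integrate over $\Xi$ and sum over $\Sigma,t,i,j$. The probability that some actual walk is stopped is at most
$$2Tn^2\theta^3\big(\theta^{-4}+\theta^{-d/4}\big)=o(1).$$

The output is a function of $(V_0^T,V_n^T)$. A consistent value $(u,v)$ of this pair occurs exactly when the walk $(T,0,u)$ ends at $v$. The $\mathbb P_\Xi$-probability that it does so unstopped is at most $\theta$ times the $\mathbb P_\nu$-probability. Under $\mathbb P_\nu$ the output is independent of $\Xi$. Hence $\mathbb P(\Xi\in\mathcal E_{\rm output})\le o(1)+\theta\cdot\theta^{-2}$. ∎

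## D STATISTICAL-QUERY LEARNERS

**Lemma 7.** *If $1\le\gamma<\gamma_c$, there are valid oracle answers under which every $\sigma$-limited SQ learner is blind.*

*Proof.* Membership of $A_0$ depends only on $\Pi S$. For fixed $\Pi S$ we can write $\mathbf 1_{H_\Xi}(S)=\psi(\Xi^\top S)$, where $\psi:\mathbb R^k\to\{0,1\}$ does not depend on $\Xi$. Let $h=h(\Pi S)$ be the Gaussian mean of $\psi$. Taking $\Gamma=0$ in (6) gives $\mathbb Eh^2\le\omega$. Define a reference law by
$$d\mu_0=\frac{\mathbf 1_{A_0^c}\,(1-h)}{1-\rho_0}\,d\mu .$$
It does not depend on $\Xi$, and $\mu_-\ll\mu_0$.

**Hermite expansion.** Let $e_j$ be the squared norm of the degree-$j$ Hermite component of $\psi$, and let $z\mapsto b\cdot z$ be its linear component. Put $s=\sum_{j\ge1}\delta^je_j$. Applying (G1) to $\psi$ and to $1-\psi$ gives $s\le\min(h,1-h)^{2/(1+\delta)}$. Treating $h\le1/2$ and $h>1/2$ separately, we get
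$$s\le4(1-h)\,h^{2/(1+\delta)}. \tag{12}$$

Given $\Pi S$, the degree-$j$ components contribute at most $\|\Gamma\|^je_j$ to the covariance of $\psi(\Xi^\top S)$ and $\psi(\Xi'^\top S)$. Components of different degrees are uncorrelated, and $\sum_{j\ge1}e_j=h(1-h)$. Therefore
$$\mathrm{Cov}\le b^\top\Gamma b+\frac{s\,\|\Gamma\|^2}{\delta^2}+(1-h)\mathbf 1\{\|\Gamma\|>\delta\},\qquad |b|^2\le\frac s\delta. \tag{13}$$

**Averaging over a large set.** Let $\epsilon=\rho_0/M$ and suppose $\pi(\mathcal E)\ge\epsilon$. Draw $\Xi,\Xi'$ independently from $\pi(\cdot\mid\mathcal E)$. Since $k+\log(1/\epsilon)\le d$, (G3) and (7) give
$$\|\mathbb E\Gamma\|=\|\mathbb E\Xi\|^2\le\frac{4d}N,\qquad \mathbb E\|\Gamma\|^2=O\Big(\frac dN\Big),\qquad \mathbb P(\|\Gamma\|>\delta)\le\theta^{-7}.$$
Let $\bar\mu$ be the average of $\mu_-$ over $\pi(\cdot\mid\mathcal E)$. By (12), (13) and Jensen's inequality,
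$$\chi^2(\bar\mu\,\|\,\mu_0)=\frac1{1-\rho_0}\,\mathbb E\Big[\mathbf 1_{A_0^c}\mathbf 1_{\{h<1\}}\frac{\mathrm{Cov}}{1-h}\Big]=O\Big(\frac{d\,\omega^{1/(1+\delta)}}N+\theta^{-7}\Big).$$
By (5), this is at most $1/(2n)$.

**The oracle.** For a query $f$, put $x_0=\mathbb E_{\mu_0}f$ and $x=\mathbb E_{\mu_-}f$. The oracle answers $x_0$ if that is valid, and $x$ otherwise. If $x_0$ is invalid, then
$$x_0(1-x_0)\le x(1-x)+|x-x_0|<2n(x-x_0)^2.$$
Let $\mathcal E$ be the set of $\Xi$ for which $x_0$ is invalid and $x-x_0$ has a given sign. If $\pi(\mathcal E)\ge\epsilon$, then
$$\sqrt{\frac{x_0(1-x_0)}{2n}}<|\mathbb E_{\bar\mu}f-x_0|\le\sqrt{x_0(1-x_0)\,\chi^2(\bar\mu\,\|\,\mu_0)},$$
which is a contradiction. So a fixed query has an invalid reference answer with probability at most $2\epsilon$.

Apply this to the $M$ queries that the learner makes when it always receives reference answers. With probability at least $1-2\rho_0$, the actual run is this fixed run and has a fixed output. Hence $\mathbb P(\Xi\in\mathcal E_{\rm output})\le2\rho_0+\theta^{-2}$. ∎

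Lemmas 5–7 prove Theorems 1(c) and 2(a).

## E THE CASCADE ALGORITHM

For each type with $m_s\ge1$, let $v_s$ be the mean of its anomalies divided by $\kappa$. Split the normal examples into $2K$ batches of size $n'=\lfloor n/2K\rfloor$. Start with an empty list of directions, and repeat the following round $K$ times.

1. **Mask.** Let $\mathcal M$ be the set of $S$ with $\hat w\cdot S<\kappa-\sqrt\kappa$ for every listed $\hat w$.
2. **Propose.** Consider every $\lambda$ with $|\lambda|\le\kappa$ that is a combination of the $v_s$ and the listed directions, with integer coefficients in $[-\kappa^2,\kappa^2]$. Put
$$f_\lambda(S)=(S-\lambda)\,e^{\lambda\cdot S-|\lambda|^2/2}\,\mathbf 1_{\mathcal M}(S).$$
Let $z_\lambda$ be the mean of $f_\lambda$ over $n'$ simulated samples from $\mu$, minus its mean over a fresh batch. If $z_\lambda\ne0$, propose $u=z_\lambda/|z_\lambda|$.
3. **Verify.** Accept $u$ if at most a fraction $p/\kappa$ of a second fresh batch lies in $A(u)$. Go through the accepted proposals, and list each one that is farther than $\kappa^{-1/2}$ from all listed directions, up to $K$ in total.

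Output the union $D$ of the sets $A(\hat w)$ over the list. Each round has $\kappa^{O(K)}$ proposals, which gives the stated running time.

**Proof of Theorem 2(b).** Below, $c>0$ is a constant that may change from line to line.

**Accepted proposals are correct.** By Chebyshev's inequality, a proposal with $\mu_-(A(u))>2p/\kappa$ is accepted with probability at most $2\kappa/(n'p)\le\rho_0^{\gamma-1-o(1)}$. So with probability tending to one, every accepted $u$ has $\mu(A(u)\setminus A)\le2p/\kappa$. Then $\mu(A(u)\cap A_j)\ge p/2K$ for some $j$, and (G4) gives $|u-w_j|=O(1/\kappa)$.

The list therefore contains one vector $\hat w_j$ for each $j$ in some set $J$. By (G4), $\mu(D)=(|J|-o(1))p$. Also $\mu(D\setminus A)=o(p)$, so
$$F_1=\frac{2|J|}{|J|+K}+o(1).$$
Every closed set contains $J^*$. It thus suffices to show that a round enlarges $J$, with probability tending to one, whenever $J$ is not closed.

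**A good tilt.** Suppose $J$ is not closed, and write $Q=Q(J)$. Choose $l\notin J$ maximizing $q:=Q_{ll}$. Since $\gamma$ is not a critical value, $\gamma>2/(1+q)$.

For $s\in I$, let $\tilde v_s=\hat w_s$ if $s\in J$, and $\tilde v_s=v_s$ otherwise. For a seen type, $v_s$ is $(1+o(1))w_s$ plus an independent Gaussian vector orthogonal to $w_s$, with variance $1/(\kappa^2m_s)$ per coordinate. Hence the Gram matrix of the $\tilde v_s$ tends to $G_{II}+\Delta_J$, and $\tilde v_s\cdot w_j\to G_{sj}$.

Put $\beta=(G_{II}+\Delta_J)^{-1}G_{Il}$ and $\lambda=\sum_{s\in I}\lfloor\kappa\beta_s/(1+q)\rfloor\,\tilde v_s$. Then
$$\frac{|\lambda|^2}{\kappa^2}\to\frac q{(1+q)^2}\le\frac14,\qquad \frac{w_j\cdot\lambda}\kappa\to\frac{Q_{jl}}{1+q}. \tag{14}$$
So this $\lambda$ is considered in step 2. Set $\tau=\kappa-w_l\cdot\lambda$, and note that $\tau\sim\kappa/(1+q)$.

**The signal.** Let $g\sim\mu$, and let $\mu_\lambda$ be the law of $g+\lambda$. A change of measure gives
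$$(1-\rho_0)\,\mathbb Ez_\lambda=\mathbb E[g\,\mathbf 1_{\mathcal M\cap A}(g+\lambda)]-\rho_0\,\mathbb E[g\,\mathbf 1_{\mathcal M}(g+\lambda)]. \tag{15}$$
With $A_l$ in place of $\mathcal M\cap A$, the first term would equal $\varphi(\tau)w_l$. We claim that
$$\mu_\lambda\big((\mathcal M\cap A)\,\triangle\,A_l\big)\le\varphi(\tau)e^{-c\kappa^2}. \tag{16}$$
The symmetric difference is covered by three kinds of sets.

*The sets $A_j$ with $j\notin J$, $j\ne l$.* Separation and (3) give $(e_j-e_l)^\top Q(e_j-e_l)>0$. Since $Q_{jj}\le q$, it follows that $Q_{jl}<q$. By (14), $\mu_\lambda(A_j)\le\bar\Phi(\tau+c\kappa)$, which is small enough.

*The sets $A_j\cap\mathcal M$ with $j\in J$.* On such a set, $(w_j-\hat w_j)\cdot S>\sqrt\kappa$. Since $|w_j-\hat w_j|=O(1/\kappa)$ and $|\lambda|\le\kappa$, its $\mu_\lambda$-measure is at most $e^{-c\kappa^3}$.

*The sets $A_l\cap\{\hat w_j\cdot S\ge\kappa-\sqrt\kappa\}$ with $j\in J$.* Since $(\Delta_J)_{jj}=0$, formula (3) gives $Q_{jl}=G_{jl}$ and $Q_{jj}=1$. As $Q$ is positive semidefinite, $G_{jl}^2\le q$. Hence
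$$\frac{2G_{jl}}{1+q}\le\frac{2|G_{jl}|}{1+G_{jl}^2}=:1-3\eta<1 .$$
Given $w_l\cdot g=y\in[\tau,\tau+\eta\kappa]$, the Gaussian variable $\hat w_j\cdot(g+\lambda)$ has mean at most $(1-2\eta+o(1))\kappa$ and variance at most 1. It exceeds $\kappa-\sqrt\kappa$ with probability at most $e^{-\eta^2\kappa^2/2}$. Values $y>\tau+\eta\kappa$ have total probability at most $\bar\Phi(\tau)e^{-\eta^2\kappa^2/2}$. This proves (16).

By (G3), $|\mathbb E[g\mathbf 1_{\mathcal E}]|\le\mathbb P(\mathcal E)\sqrt{2\log(1/\mathbb P(\mathcal E))}$ for any event $\mathcal E$. Applied to the two parts of the symmetric difference, this puts the first term of (15) within $\varphi(\tau)e^{-c\kappa^2}$ of $\varphi(\tau)w_l$.

For the second term, (14) gives $\mu_\lambda(\mathcal M^c)\le e^{-c\kappa^2}$. Since $\mathbb Eg=0$ and $\rho_0\le\varphi(\tau)e^{o(\kappa^2)}$, this term also has norm at most $\varphi(\tau)e^{-c\kappa^2}$.

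**The noise.** We have $\mathbb E_\mu|f_\lambda|^2\le e^{|\lambda|^2}(N+|\lambda|^2)$ and $\mu_-\le2\mu$. By (14),
$$\frac{\mathbb E|z_\lambda-\mathbb Ez_\lambda|^2}{\varphi(\tau)^2}\le e^{|\lambda|^2+\tau^2}\rho_0^{\gamma-o(1)}=\exp\Big[\kappa^2\Big(\frac1{1+q}-\frac\gamma2+o(1)\Big)\Big]\le e^{-c\kappa^2}. \tag{17}$$
So the proposal satisfies $|u-w_l|\le e^{-c\kappa^2}$ with probability tending to one. By (G4), $\mu_-(A(u))=o(p/\kappa)$, and Markov's inequality shows that $u$ is accepted with probability tending to one. Mode $l$ then enters $J$, as required.

**Streaming implementation.** The batches are read once, in order. Round each coordinate of each summand to a multiple of $\rho_0^2/N$. This changes $z_\lambda$ by at most $\rho_0^2\le\varphi(\tau)e^{-c\kappa^2}$. By Markov's inequality, all running sums are at most $(N/\rho_0)^{O(1)}$ with probability tending to one. So $NL^{O(K)}\log N$ bits suffice, which is $N\rho_0^{-o(1)}$ by (1).

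**SQ implementation.** Each verification needs one query, and the tolerance is sufficient because $np/\kappa\to\infty$. For the means we use a dyadic decomposition, as in [23].

Let $f\ge0$ satisfy $\mathbb E_{\mu_-}f^2\le s^2$. Split it into the piece $f\mathbf 1\{f\le s\}$, numbered $i=0$, and the pieces $f\mathbf 1\{2^{i-1}s<f\le2^is\}$ for $1\le i\le\lceil\log_2\sqrt n\rceil$. Divided by $2^is$, piece $i$ is a query with mean at most $4^{1-i}$. The oracle thus gives the mean of each piece to within $2s/\sqrt n$. The remainder has mean at most $s/\sqrt n$.

Apply this to the positive and negative parts of each coordinate of $f_\lambda$, with $s^2=2e^{|\lambda|^2}(1+\kappa^2)$. Compared with (17), the error grows by a factor $O(\kappa\log n)$, which is $e^{o(\kappa^2)}$ by (1). The number of queries is polynomial in $N$, so the learner is limited. ∎

## F EXHAUSTIVE SEARCH AND THE PERCEPTRON

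**Proof of Theorem 1(b).** Output any set $A_{W'}$ that contains no normal training example. The true region is one such set.

The $\varepsilon$-net theorem [22] says that, for a class of VC dimension $v$, a sample of size $O(\varepsilon^{-1}(v\log(1/\varepsilon)+\log(1/\eta)))$ meets every member of mass at least $\varepsilon$, with probability at least $1-\eta$. Take $\varepsilon=\rho_0^{(1+\gamma)/2}$ and $\eta=\rho_0$. The required size is $N\rho_0^{-(1+\gamma)/2-o(1)}\le n$. Hence $\mu(A_{W'}\setminus A)\le\varepsilon$ with probability tending to one. Both sets have measure $\rho_0$, so $F_1\ge1-\varepsilon/\rho_0\to1$. ∎

**Proof of Corollary 3.** For $K=1$, separation is automatic and $q_1(\emptyset)=a/(1+a)=q$. The values of $F_1$ follow from Theorems 1 and 2. Where $F_1\to1$, the output is a set $A(u)$, and (G4) gives $R\to1$.

In the other cases the learner is blind. For a fixed unit vector $\hat w$, Lemma 4 gives $|R|\le\sqrt{q+\delta}+|\hat w\cdot\Xi|$. By (G3),
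$$\pi(|\hat w\cdot\Xi|>\delta)\le2e^{-N\delta^2/4}\le\theta^{-2}.$$
Since $\delta$ can be taken arbitrarily small, $R^2\le q+o(1)$. For $a>0$ the normalized mean of the anomalies attains this value, because $v_1\cdot w_1\to1$ and $|v_1|^2\to1+1/a$. For $a=0$ any fixed vector attains it.

Finally, $\gamma=\gamma_c$ means $a=(2-\gamma)/(2\gamma-2)$. Substituting this into $\rho_{\rm train}=P_+/(\alpha N)\sim a/(2\alpha L)$ gives the critical train imbalance. ∎
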